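# MULTIPLIER DRIFT IN STABILIZED SQP METHODS FOR PARAMETRIC NONLINEAR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stabilized sequential quadratic programming (SQP) is designed to keep the dual iterates near their starting value when the Lagrange multiplier is not unique. We ask which multiplier it delivers when it is warm started, without a predictor, at each point of a homotopy. We assume a uniform error bound along the path and steps of the order of the optimality residual. Such steps exist under the strong second-order sufficient condition, and no constraint qualification is needed. As the mesh tends to zero, every limit of the computed multipliers solves a sweeping process with an explicit drift, directed toward lower curvature of the Lagrangian along the path. For each $m\ge2$ we give one convex program, with three variables and $m$ constraints, on which arbitrarily small parameter loops approximate any flow map on a compact subset of the interior of the multiplier simplex. For $m=3$, a suitable periodic parameter makes the computed multipliers chaotic on every sufficiently fine mesh. One second-order correction per homotopy step removes the drift from the limit and preserves quadratic convergence.

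**Key words.** Parametric nonlinear programming, stabilized SQP, nonunique multipliers, warm start, sweeping process, second-order correction, topological horseshoe.

**AMS subject classifications.** 90C31, 90C55, 65K05, 34A60, 37B10

## 1. Introduction

In model predictive control and online design, a solver is called on a long sequence of neighboring problems, and each answer becomes the next starting point. When the active constraint gradients are dependent, the problem need not determine the dual part of the answer. The solver then chooses it, and passes the choice on to every later problem. This choice matters because the multiplier enters the Hessian of the next subproblem, and the second-order conditions may hold for some multipliers and fail for others.

Stabilized SQP seems well suited to this situation, since it penalizes changes in the multiplier. One might expect that, with small enough parameter steps, it moves the multiplier only as far as the changing problem requires. We show that this expectation is false, and we determine the motion that takes place.

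The problem of interest is

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x,t)\qquad\text{subject to}\quad c(x,t)\ge0,\tag{1.1}$$

with $c(x,t)\in\mathbb R^m$ and $t\in[0,1]$. Let $J$ be the Jacobian of $c$ in $x$, let $L=f-y^Tc$, and let $H=\nabla^2_{xx}L$. The first-order conditions say that the residual

$$\eta(x,y,t)=\left\|\begin{pmatrix}\nabla_xL(x,y,t)\\ \min(c(x,t),y)\end{pmatrix}\right\|$$

vanishes. We follow a path $x^*(t)$, with active set $\mathcal A(t)$ and multiplier set $\Lambda(t)=\{y:\eta(x^*(t),y,t)=0\}$. The distance to the solution set is

$$\delta(x,y,t)=\big(\|x-x^*(t)\|^2+\operatorname{dist}(y,\Lambda(t))^2\big)^{1/2}.$$

**Definition 1.1.** *The* strong second-order sufficient condition (SSOSC) *holds at $(t,y)$, where $y\in\Lambda(t)$, if $d^TH(x^*(t),y,t)d>0$ for every $d\ne0$ such that $\nabla_xc_i(x^*(t),t)^Td=0$ whenever $y_i>0$.*

The general theory uses two assumptions.

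**Assumption 1.1.** *The second derivatives of $f$ and $c$ in $(x,t)$ exist and are locally Lipschitz. The path $x^*$ is continuous, and $\Lambda(t)\neq\emptyset$ for all $t$.*

**Assumption 1.2.** *There are a bounded, relatively open set $\mathcal V\subset[0,1]\times\mathbb R^m$ and constants $\kappa,r>0$ such that*

$$\delta(x,y,t)\le\kappa\,\eta(x,y,t)\qquad\text{whenever }(t,y)\in\mathcal V\text{ and }\|x-x^*(t)\|<r.\tag{1.2}$$

Kungurtsev and Diehl use a uniform error bound of this kind in [16, Theorem 4.3]. It permits unbounded multiplier sets and changes of the active set. It excludes jumps of the multipliers inside $\mathcal V$. Proposition 2.2 gives a checkable sufficient condition. Equality constraints can be included in our arguments by dropping their sign restrictions and treating them as constraints with positive multipliers.

Section 2 states the algorithm and shows when it is well defined. Section 3 computes the multiplier returned by a single solve, and Section 4 derives the limiting motion along a homotopy. Section 5 shows how rich this motion can be on a convex problem. Section 6 explains how to remove the drift. Section 7 works out two examples, and Section 8 concludes.

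### 1.1. Previous work

Tracking of parametric solutions is well understood under strong regularity, where the multiplier is unique [4, 23]. For degenerate problems, Kungurtsev and Diehl [16] use a stabilized SQP corrector, and then recompute the multiplier by one linear program for each subset of the active constraints. Kungurtsev and Jäschke [17] use a dual jump step given by a linear program, and Kungurtsev [15] carries several working sets in parallel. Our question comes from [16]: what does its corrector do to the multiplier when the predictor and the enumeration are left out? The resulting method is what one obtains by simply warm starting a stabilized SQP solver.

Stabilized SQP is due to Wright [21]. Its local theory was developed in [5, 6, 8, 13], and recent work treats composite problems [10] and primal convergence rates [22]. The standard estimates place the limiting multiplier within $O(\eta)$ of the initial one. Summed along a homotopy, they give only an $O(1)$ bound. Izmailov and Solodov [12] study the attraction of dual iterates to critical multipliers within the solution of a single problem. The effect studied here occurs while every solve converges quadratically, even on problems with no critical multipliers.

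We borrow several tools. The sweeping process and its approximation by successive projections are due to Moreau [20], and perturbed versions are treated in [1]. Section 5 uses the density of ridge functions [2, 18] and the approximation of flows by rapid switching, as in [19]. It also uses the horseshoe of the Hénon map [3] and the crossing argument for topological horseshoes [14]. Second-order corrections are a classical remedy for the Maratos effect [7].

**Contribution:** Under Assumptions 1.1 and 1.2, and for steps of size $O(\eta)$, we identify the multiplier returned by stabilized SQP up to $O(\eta^{3/2})$ (Theorem 3.1). This is accurate enough to be summed along a homotopy, and it yields a differential inclusion for the limit (Theorem 4.1). On one convex program, the resulting dynamics approximate every flow in the interior of the multiplier simplex (Theorem 5.1) and include horseshoes (Corollary 5.1). A second-order correction eliminates the drift (Theorem 6.1). We are not aware of an earlier description of the multiplier that stabilized SQP selects along a homotopy.

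### 1.2. Notation

Norms are Euclidean. The projection onto $\Lambda(t)$ is $\Pi_t$, and the normal cone to $\Lambda(t)$ at $y$ is $N_t(y)$. For $d\in\mathbb R^n$, the vector $Q_t[d]\in\mathbb R^m$ has components $d^T\nabla^2_{xx}c_i(x^*(t),t)\,d$. The symbols $\nabla f,c,J,H,\eta,\delta$ without arguments refer to the current point $(x,y,t)$, and $c^*,J^*$ refer to $(x^*(t),t)$. We put

$$e=x^*(t)-x,\qquad \hat y=\Pi_ty.$$

Throughout, $\mathcal K$ is a compact subset of $\mathcal V$. Interiors and neighborhoods of $\mathcal K$ are relative to $[0,1]\times\mathbb R^m$. A *base point* is a triple with $(t,y)\in\mathcal K$ and $\|e\|<r$. At a base point, $e$ and $y-\hat y$ are $O(\eta)$. Since $\mathcal K$ is arbitrary, statements about base points also hold on a compact neighborhood of $\mathcal K$ in $\mathcal V$. The constants in $O(\cdot)$ do not depend on the base point or the mesh. We often use the fact that $\eta$ is Lipschitz on bounded sets.

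## 2. Stabilized correctors for parametric nonlinear optimization

### 2.1. Corrector step

Given $(x,y,t)$ and a shift $\tau\in\mathbb R^m$, a stabilized step $(x^+,y^+)=(x+\Delta x,y+\Delta y)$ solves

$$\begin{aligned}&H\Delta x+\nabla f-J^Ty^+=0,\\ &s:=c+\tau+J\Delta x+\eta\,\Delta y\ge0,\qquad y^+\ge0,\qquad s^Ty^+=0.\end{aligned}\tag{2.1}$$

This system may have distant solutions. Following the usual practice [6], we fix a constant $M$ and call a step *local* if $\|(\Delta x,\Delta y)\|\le M\eta$.

A *plain* step has $\tau=0$. This is the standard stabilized SQP step. When all constraints are active and $y^+>0$, it is the corrector [16, (5.6)], up to the sign convention for $\Delta y$. A *corrected* step has

$$\tau=c(x+d,t)-c-Jd,\tag{2.2}$$

where $d$ is the primal part of a local plain step from the same point. It costs one more evaluation of $c$ and one more subproblem with the same matrices.

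### 2.2. Statement of the algorithm

**Algorithm 2.1** Warm-started stabilized SQP homotopy.

1. Take a partition $0=t_0<\dots<t_N=1$, with $h_k=t_k-t_{k-1}$ and mesh $h=\max_kh_k$.
2. Take $(x_0,y_0)$ with $(0,y_0)\in\mathcal K$ and $\delta(x_0,y_0,0)\le h$.
3. For $k=1,\dots,N$:
   - (a) From $(x_{k-1},y_{k-1})$, take one local step for the problem at $t_k$. This step is plain in the *plain variant* and corrected in the *corrected variant*.
   - (b) Take any number of further local plain steps at $t_k$, and call the result $(x_k,y_k)$.
   - (c) Stop if $(t_k,y_k)\notin\mathcal K$.

The number of steps in (b) may be zero. It may also be infinite, in which case $(x_k,y_k)$ is the limit. The partition is arbitrary, so it may come from an adaptive rule. The test in (c) only keeps the analysis inside the region where (1.2) is assumed.

### 2.3. Sufficient conditions

The next two results are uniform versions of known pointwise facts; compare Hager [8] and Hager and Gowda [9]. Suppose that the SSOSC holds at $(\bar t,\bar y)$, and let $B=\{i:\bar y_i>0\}$. By Finsler's lemma and continuity, there are $\gamma,\mu>0$ such that

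$$H+\gamma J_B^TJ_B\succeq\mu I\qquad\text{near }(x^*(\bar t),\bar y,\bar t).\tag{2.3}$$

**Proposition 2.1.** *Let Assumptions 1.1 and 1.2 hold, and let the SSOSC hold at every $(t,y)\in\mathcal V$ with $y\in\Lambda(t)$. Let $M$ be sufficiently large. Then every base point with sufficiently small $\eta$ has exactly one local plain step and exactly one local corrected step. Both depend continuously on $(x,y)$.*

*Proof.* By compactness, it suffices to work near one solution $(x^*(\bar t),\bar y,\bar t)$, so that (2.3) holds and $\hat y_B>0$. Consider any shift $\tau=O(\eta^2)$. If $\eta=0$, the step is zero, so assume $\eta>0$.

Modify (2.1) by requiring $s_B=0$ and leaving $y_B^+$ free. With $\ell(d)=c+\tau+Jd$, the modified system is the optimality condition for minimizing

$$\nabla f^Td+\tfrac12d^THd+\frac1{2\eta}\sum_{i\in B}(\eta y_i-\ell_i(d))^2+\frac1{2\eta}\sum_{i\notin B}\max(0,\eta y_i-\ell_i(d))^2 .$$

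This function is strongly convex for $\eta\le1/\gamma$. The modified system therefore has a unique solution, which is continuous in the data.

Put $u=\Delta x-e$ and $w=y^+-\hat y$. Taylor expansion gives

$$Hu-J^Tw=O(\eta^2),\qquad s-c^*=Ju+\eta w+O(\eta^2).$$

We have $s_B=c_B^*=0$, and complementarity in the other components gives $w^T(s-c^*)\le0$. Hence

$$u^THu+\eta\|w\|^2\le O(\eta^2\|(u,w)\|),\qquad \|J_Bu\|\le\eta\|w\|+O(\eta^2).$$

Together with (2.3), these imply

$$\mu\|u\|^2+(\eta-2\gamma\eta^2)\|w\|^2\le O(\eta^2\|(u,w)\|+\eta^4).$$

For small $\eta$, the left side is at least $\frac\eta2\|(u,w)\|^2$, so $(u,w)=O(\eta)$. Thus $y_B^+>0$, the solution satisfies (2.1), and the step is $O(\eta)$ with a constant independent of $M$.

Conversely, for fixed $M$ and small $\eta$, every local step has $y_B^+>0$ and solves the modified system. This proves uniqueness. The bound $O(\eta)$ gives continuity at $\eta=0$. We apply the argument first to $\tau=0$, and then to the resulting shift (2.2), which is $O(\eta^2)$. ∎

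**Proposition 2.2.** *Let Assumption 1.1 hold. Suppose that $\mathcal A(t)=\mathcal A$ is constant, and that every subfamily of $\{\nabla_xc_i(x^*(t),t)\}_{i\in\mathcal A}$ has rank independent of $t$. Let $\mathcal G$ be a compact subset of the graph of $\Lambda$ on which the SSOSC holds. Then Assumption 1.2 holds for some $\mathcal V\supset\mathcal G$, and the SSOSC holds at every multiplier in $\mathcal V$.*

*Proof.* Work near one point of $\mathcal G$, with $B$ as in (2.3). The last claim follows from (2.3).

We first prove a uniform form of Hoffman's bound [11]. There is a vector $y'\ge0$, supported in $\mathcal A$, with $\|y'-y\|\le\eta$. Take any $z\in\Lambda(t)$ and put $w=z-y'$. Then

$$J^{*T}w=\nabla_xL(x^*(t),y',t)=O(\eta+\|e\|).$$

Fix a closed orthant containing $w$. The vectors $w'$ in this orthant that are supported in $\mathcal A$ and satisfy $J^{*T}w'=J^{*T}w$ form a pointed polyhedron. So $w=w^0+w^1$, where $w^0$ lies in the orthant and $w^1$ is a convex combination of vertices. Each $w_i^1$ lies between $0$ and $w_i$, and hence $y'+w^1\in\Lambda(t)$.

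A vertex is supported on linearly independent gradients. The independent subfamilies are the same for all $t$, so their least singular values are bounded away from zero. It follows that $w^1=O(\|J^{*T}w\|)$, and

$$\operatorname{dist}(y,\Lambda(t))=O(\eta+\|e\|).\tag{2.4}$$

In particular, $\delta$ is small.

Next let $\nu=\min(c,y)$. The vectors $y-\nu$ and $c-\nu$ are nonnegative and complementary, so

$$(y-\nu-\hat y)^T(c-\nu-c^*)\le0.$$

We also have $c-c^*=-Je+O(\delta^2)$ and $\nabla_xL=-He-J^T(y-\hat y)+O(\delta^2)$. Combining these three relations gives $e^THe\le O(\eta\delta+\eta^2+\delta^3)$. Moreover $\nu_B=c_B$ and $c_B^*=0$, so $J_Be=O(\eta+\delta^2)$. By (2.3) and (2.4), $\delta^2=O(\eta\delta+\eta^2+\delta^3)$. Since $\delta$ is small, $\delta=O(\eta)$. ∎

## 3. The multiplier returned by one solve

Define

$$G(x,y,t)=\frac{Q_t[e]}{2\eta},$$

with $G=0$ when $\eta=0$. By (1.2), $G=O(\|e\|)$. Thus $G$ is a first-order quantity, although it is built from the curvature of the constraints.

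**Theorem 3.1.** *Let Assumptions 1.1 and 1.2 hold, and let $(x,y,t)$ be a base point with sufficiently small residual $\eta$. Let $(x',y')$ result from one local step followed by any number of local plain steps. Then $\delta(x',y',t)=O(\eta^2)$, and*

$$y'=\begin{cases}\Pi_t\big(y+G(x,y,t)\big)+O(\eta^{3/2})&\text{if the first step is plain,}\\ \Pi_t(y)+O(\eta^{3/2})&\text{if the first step is corrected.}\end{cases}$$

*Proof.* We may assume $\eta>0$. For either kind of first step, $\tau=O(\eta^2)$. Taylor expansion and (2.1) give

$$\nabla_xL(x^+,y^+,t)=O(\eta^2),\qquad c(x^+,t)=s+O(\eta^2).$$

Since $\min(s,y^+)=0$, the new residual is $O(\eta^2)$. Put $u=x^+-x^*(t)$ and $\tilde y=\Pi_ty^+$. By (1.2),

$$u=O(\eta^2),\qquad y^+-\tilde y=O(\eta^2).\tag{3.1}$$

The same argument applies to each later step. For small $\eta$, the residual is at least halved each time, so all iterates stay within $2M\eta$ of $(x,y)$ and the constants remain valid. The later steps have total length $O(\eta^2)$. It therefore suffices to prove the formula for $y^+$.

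We have $\Delta x=e+u$ and $c+Je=c^*-\frac12Q_t[e]+O(\eta^3)$. With $g=(\frac12Q_t[e]-\tau)/\eta$, the definition of $s$ becomes

$$\eta\,(y^+-y-g)=s-c^*-J^*u+O(\eta^3).\tag{3.2}$$

Let $\pi=\Pi_t(y+g)$. Complementarity gives

$$(\pi-y^+)^T(s-c^*)=\pi^Ts+(y^+)^Tc^*\ge0.$$

Both $\pi$ and $\tilde y$ are multipliers, so $J^{*T}\pi=J^{*T}\tilde y$. By (3.1),

$$(\pi-y^+)^TJ^*u=(\tilde y-y^+)^TJ^*u=O(\eta^4).$$

Multiplying (3.2) by $(\pi-y^+)^T/\eta$, we obtain a constant $C$ such that

$$(\pi-y^+)^T(y^+-y-g)\ge-C\big(\eta^3+\eta^2\|\pi-y^+\|\big).\tag{3.3}$$

The projection satisfies $(\tilde y-\pi)^T(\pi-y-g)\ge0$ and $\|\pi-y-g\|\le\delta+\|g\|=O(\eta)$. Using (3.1) and enlarging $C$,

$$(y^+-\pi)^T(\pi-y-g)\ge-C\eta^3.\tag{3.4}$$

The sum of (3.3) and (3.4) is $\|y^+-\pi\|^2\le2C\eta^3+C\eta^2\|y^+-\pi\|$. Hence $y^+=\pi+O(\eta^{3/2})$.

For a plain step, $g=G(x,y,t)$. For a corrected step, (3.1) applied to the underlying plain step gives $d=e+O(\eta^2)$. Then $\tau=\frac12Q_t[e]+O(\eta^3)$, so $g=O(\eta^2)$ and $\pi=\Pi_ty+O(\eta^2)$. ∎

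Equation (3.2) shows the mechanism. Linearizing the constraints introduces an error of order $\eta^2$. When the active gradients are dependent, the primal step may be unable to absorb all of it. The remainder is divided by $\eta$ and passed to the multiplier.

## 4. Convergence

**Lemma 4.1.** *Let Assumptions 1.1 and 1.2 hold, and let $h$ be sufficiently small. In every run of Algorithm 2.1, the errors $\delta_k=\delta(x_k,y_k,t_k)$ satisfy $\delta_k\le h$ and $\sum_k\delta_k=O(h)$. Under the hypotheses of Proposition 2.1, all the required steps exist.*

*Proof.* Put $\eta_k=\eta(x_{k-1},y_{k-1},t_k)$. Since $\eta$ is Lipschitz,

$$\eta_k=O(\delta_{k-1}+h_k).\tag{4.1}$$

Suppose that $\delta_{k-1}\le h$. The pair $(t_k,y_{k-1})$ is within $h$ of $\mathcal K$, and $\|x_{k-1}-x^*(t_k)\|<r$ by uniform continuity. Thus Theorem 3.1 applies, and so does Proposition 2.1 under its hypotheses. We obtain $\delta_k\le Ch(\delta_{k-1}+h_k)$ for a constant $C$. When $Ch\le\frac12$, induction gives the first bound and summation gives the second. ∎

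For $y\in\Lambda(t)$, define $\underline\rho(t,y)$ and $\bar\rho(t,y)$ by

$$\underline\rho=\Big(\|\nabla^2_{xt}L\|^2+\sum_{i:\,y_i>0}(\partial_tc_i)^2\Big)^{1/2},\qquad \bar\rho=\Big(\|\nabla^2_{xt}L\|^2+\sum_{i\in\mathcal A(t)}(\partial_tc_i)^2\Big)^{1/2},$$

with all derivatives taken at $(x^*(t),y,t)$. These numbers bound the rate at which the residual grows when $t$ changes and $(x,y)$ is held fixed. They coincide under strict complementarity.

For a run with mesh $h$, let $T^h$ be the last value of $t_k$ reached. Let $y^h$ be the piecewise linear interpolant of the $y_k$, continued as a constant after $T^h$.

**Theorem 4.1.** *Let Assumptions 1.1 and 1.2 hold. Every sequence of runs of one variant of Algorithm 2.1 with $h\to0$ has a subsequence along which $T^h\to T$ and $y^h\to y$ uniformly. For every such limit, $x^*$ and $y$ are Lipschitz on $[0,T]$, $y(t)\in\Lambda(t)$ there, and*

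$$\dot y(t)\in g(t)-N_t(y(t))\qquad\text{for almost every }t\in[0,T].\tag{4.2}$$

*In the corrected variant, $g=0$. In the plain variant, $g(t)=0$ where $\dot x^*(t)=0$, and elsewhere*

$$g(t)=\frac{Q_t[\dot x^*(t)]}{2\rho(t)}\quad\text{for some }\rho(t)>0\text{ with }\ \underline\rho(t,y(t))\le\rho(t)\le\bar\rho(t,y(t)).\tag{4.3}$$

*Proof.* We treat the plain variant. For the corrected one, replace $G$ by zero.

*Step 1: reduction to exact solutions.* For fixed $t$, the function $G$ satisfies a uniform Lipschitz bound on the region in (1.2). Indeed, for two points with residuals $\eta\ge\eta'>0$,

$$\left\|\frac{Q_t[e]}{\eta}-\frac{Q_t[e']}{\eta'}\right\|\le\frac{\|Q_t[e]-Q_t[e']\|}{\eta}+\frac{\|Q_t[e']\|}{\eta\eta'}(\eta-\eta')=O(\|e-e'\|+\eta-\eta'),$$

because $\|e\|\le\kappa\eta$ and $\|e'\|\le\kappa\eta'$. The case $\eta'=0$ follows from $G=O(\|e\|)$.

Let $\hat y_k=\Pi_{t_k}y_k$, and define

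$$\begin{aligned}e_k&=x^*(t_k)-x^*(t_{k-1}),&\hat\eta_k&=\eta(x^*(t_{k-1}),\hat y_{k-1},t_k),\\ G_k&=G(x^*(t_{k-1}),\hat y_{k-1},t_k),&\pi_k&=\Pi_{t_k}(\hat y_{k-1}+G_k).\end{aligned}$$

Theorem 3.1 and the Lipschitz bound give $\hat y_k-\pi_k=O(\delta_k+\delta_{k-1}+\eta_k^{3/2})$. By Lemma 4.1 and (4.1),

$$\sum_k\|\hat y_k-\pi_k\|=O(h^{1/2}).\tag{4.4}$$

*Step 2: compactness.* We have $\hat\eta_k=O(h_k)$. By (1.2), the quantities $e_k$, $G_k$ and $\operatorname{dist}(\hat y_{k-1},\Lambda(t_k))$ are also $O(h_k)$. On $(t_{k-1},t_k]$, put

$$g^h=G_k/h_k,\qquad n^h=(\hat y_{k-1}+G_k-\pi_k)/h_k\in N_{t_k}(\pi_k),$$

and set both functions to zero after $T^h$. They are uniformly bounded. By (4.4),

$$y^h(t)=y_0+\int_0^t(g^h-n^h)+O(h^{1/2}).$$

Pass to a subsequence along which $y_0$ and $T^h$ converge and $(g^h,n^h)\rightharpoonup(g,n)$ weakly in $L^2$. Then $y^h$ converges uniformly to a Lipschitz function $y$ with $\dot y=g-n$. For $t\le T$, we have $(t,y(t))\in\mathcal K$, and $y(t)\in\Lambda(t)$ by continuity of $\eta$. The bound $e_k=O(h_k)$ shows that $x^*$ is Lipschitz on $[0,T]$.

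By Mazur's lemma, for almost every $t$ the pair $(g(t),n(t))$ lies in the closed convex hull of the cluster points of $(g^h(t),n^h(t))$. Fix such a $t\in(0,T)$ at which $x^*$ is differentiable. For each run, let $k$ satisfy $t\in(t_{k-1},t_k]$. Both $\hat y_{k-1}$ and $\pi_k$ tend to $y(t)$.

*Step 3: the normal term.* Let $z\in\Lambda(t)$ be so close to $y(t)$ that $(t,z)\in\mathcal V$. By (1.2),

$$\|z-\Pi_{t_k}z\|\le\kappa\,\eta(x^*(t),z,t_k)\to0.$$

Since $n^h(t)^T(\Pi_{t_k}z-\pi_k)\le0$, every cluster point $\bar n$ satisfies $\bar n^T(z-y(t))\le0$. The set $\Lambda(t)$ is convex, so $\bar n\in N_t(y(t))$. This cone is closed and convex, and therefore contains $n(t)$.

*Step 4: the drift.* The interval $[t_{k-1},t_k]$ contains $t$, so $e_k/h_k\to\dot x^*(t)$. If $\dot x^*(t)=0$, then $g^h(t)\to0$, because $G_k=O(\|e_k\|)$. Suppose that $\dot x^*(t)\ne0$.

Consider the residual vector whose norm is $\hat\eta_k$. It vanishes if $t_k$ is replaced by $t_{k-1}$. Its gradient part is $h_k\nabla^2_{xt}L+o(h_k)$. Its $i$th complementarity component

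- is eventually zero if $i\notin\mathcal A(t)$;
- equals $h_k\partial_tc_i+o(h_k)$ if $y_i(t)>0$;
- has absolute value at most $h_k|\partial_tc_i|+o(h_k)$ in all cases.

Also $\hat\eta_k\ge\|e_k\|/\kappa$. Hence all cluster points of $\hat\eta_k/h_k$ lie in the interval

$$I=\big[\max(\underline\rho,\|\dot x^*(t)\|/\kappa),\ \bar\rho\,\big].$$

Since $g^h(t)=Q_{t_k}[e_k/h_k]/(2\hat\eta_k/h_k)$, all cluster points of $g^h(t)$ lie in the segment $\{Q_t[\dot x^*(t)]/(2\rho):\rho\in I\}$. This segment therefore contains $g(t)$. ∎

The drift has a simple meaning, because

$$Q_t[\dot x^*]=-\nabla_y\big(\dot x^{*T}H(x^*,y,t)\,\dot x^*\big).$$

It points in the direction of steepest descent for the curvature of the Lagrangian along the path. Its direction is unchanged when the path is traversed backward.

**Corollary 4.1.** *In the setting of Theorem 4.1, suppose that the variant is corrected, or that $\underline\rho=\bar\rho$ at every multiplier in $\mathcal V$. Let $y_0\to\bar y$. Suppose that (4.2), with $g$ as specified in the theorem, has a Lipschitz solution $y$ on $[0,1]$ with $y(0)=\bar y$ and graph in the interior of $\mathcal K$. Then the runs reach $t=1$ for small $h$, and $\max_k\|y_k-y(t_k)\|\to0$.*

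*Proof.* Let $z\in\Lambda(t)$ with $(t,z)\in\mathcal V$. As $t'\to t$, (1.2) gives

$$\|x^*(t')-x^*(t)\|\le\kappa\,\eta(x^*(t),z,t')\le\kappa\bar\rho(t,z)|t'-t|+o(|t'-t|).$$

So $\bar\rho(t,z)\ge\|\dot x^*(t)\|/\kappa$. Since $\bar\rho$ is Lipschitz in $z$, so is the drift $Q_t[\dot x^*]/(2\bar\rho(t,z))$, uniformly in $t$.

Normal cones are monotone. Two solutions $y,z$ with graphs in $\mathcal V$ thus satisfy $\frac d{dt}\|y-z\|^2\le C\|y-z\|^2$. By Gronwall's inequality, every limit in Theorem 4.1 agrees with $y$ on $[0,T]$. If infinitely many runs left $\mathcal K$, then for one such limit $(T,y(T))$ would lie outside the interior of $\mathcal K$, which is excluded. ∎

In particular, under these hypotheses the limit does not depend on the step size rule or on the number of iterations spent on each problem.

## 5. Multiplier dynamics on a convex problem

Let $m\ge2$, and let $p=(\xi,a,b)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$ with $\|p\|\le\frac14$. Consider

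$$\begin{aligned}\underset{x\in\mathbb R^3}{\text{minimize}}\quad&x_3\\ \text{subject to}\quad&x_3-\tfrac12(1+a_i)(x_1-\xi)^2-b_i(x_1-\xi)x_2-\tfrac12x_2^2\ge0,\qquad i=1,\dots,m.\end{aligned}\tag{5.1}$$

This problem minimizes the maximum of $m$ strongly convex quadratics, and it satisfies Slater's condition. Its solution is $x^*=(\xi,0,0)$. For every $p$, the multiplier set is the simplex

$$\Sigma=\{y\ge0:\mathbf 1^Ty=1\},$$

and every multiplier satisfies the SSOSC. Nothing in the problem requires the multiplier to move.

A *loop* is a $C^\infty$ function $p(t)$ of period one with $p(0)=0$ and $\|p(t)\|\le\frac14$. Along any loop, Proposition 2.2 applies with $\mathcal G=[0,1]\times\Sigma$. We take $\mathcal K$ to be a compact neighborhood of $\mathcal G$ in $\mathcal V$, and $M$ as in Proposition 2.1. By Lemma 4.1, for small $h$ the algorithm is well defined, reaches $t=1$, and maintains $\delta_k\le h$.

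Here $\partial_tc=0$ on the path, and

$$Q_t[\dot x^*]=-\dot\xi^2(\mathbf 1+a),\qquad\nabla^2_{xt}L=-\dot\xi\,(1+a^Ty,\ b^Ty,\ 0).$$

So $\underline\rho=\bar\rho$, and Corollary 4.1 applies. In the relative interior $\operatorname{ri}\Sigma$, the normal cone is spanned by $\mathbf 1$. There, for the plain variant and $\mathbf 1^Ta=0$, the inclusion (4.2) becomes

$$\dot y=-\frac{|\dot\xi|\,a}{2\sqrt{(1+a^Ty)^2+(b^Ty)^2}}.\tag{5.2}$$

**Definition 5.1.** *Let $D\subset\operatorname{ri}\Sigma$ be compact. A map $\Phi:D\to\operatorname{ri}\Sigma$ is a* flow map *if it is the time-one map of $\dot y=F(t,y)$, where $F:[0,1]\times\Sigma\to\mathbf 1^\perp$ is continuous and uniformly Lipschitz in $y$, and the trajectories starting in $D$ stay in $\operatorname{ri}\Sigma$.*

**Lemma 5.1.** *Let $\phi(s)=(1+s^2)^{-1/2}$ and $0<\epsilon<1$. The functions $y\mapsto\phi(b^Ty)$ with $\|b\|\le\epsilon$ span a dense subspace of $C(\Sigma)$.*

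*Proof.* Let $\nu$ be a signed measure on $\Sigma$ that annihilates these functions. For $|s|<1$, we have $\phi(s)=\sum_{j\ge0}\binom{-1/2}{j}s^{2j}$, and none of these coefficients vanishes. Scaling $b$ and comparing coefficients gives $\int(b^Ty)^{2j}\,d\nu=0$ for all $j$ and $b$. Hence $\nu$ annihilates every homogeneous polynomial of even degree. On $\Sigma$, a monomial of odd degree equals its product with $\mathbf 1^Ty$. So $\nu$ annihilates all polynomials, and $\nu=0$. The Hahn–Banach theorem completes the proof. ∎

**Theorem 5.1.** *Let $\Phi:D\to\operatorname{ri}\Sigma$ be a flow map, and let $0<\epsilon\le\frac14$. There are a loop with $\max_t\|p(t)\|\le\epsilon$ and a number $h_0>0$ with the following property. Every run of the plain variant of Algorithm 2.1 on (5.1), with mesh $h\le h_0$ and $\Pi_\Sigma y_0\in D$, satisfies*

$$\|y_N-\Phi(\Pi_\Sigma y_0)\|\le\epsilon,$$

*where $\Pi_\Sigma$ is the projection onto $\Sigma$.*

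*Proof.* The trajectories of $F$ starting in $D$ fill a compact set $E\subset\operatorname{ri}\Sigma$. Choose $\epsilon_1\in(0,\epsilon/2]$ so that the closed $2\epsilon_1$-neighborhood of $E$ in the affine hull of $\Sigma$ lies in $\operatorname{ri}\Sigma$. Let $L_F$ be the Lipschitz constant of $F$, and put $\omega=\frac12\epsilon_1\exp(-L_F)$.

By Lemma 5.1 and a partition of unity in $t$, there is a field

$$\tilde F(t,y)=\sum_{j=1}^Rw_j(t)\,\phi(b^{(j)T}y),\qquad \sup\|\tilde F-F\|\le\omega,$$

with continuous $w_j:[0,1]\to\mathbf 1^\perp$ and $\|b^{(j)}\|\le\epsilon/3$.

For a large integer $S$, we build the loop from $S$ rounds, indexed by $l=0,\dots,S-1$. In round $l$, we perform the following three moves for each $j=1,\dots,R$.

1. With $\xi=0$, move $(a,b)$ along a segment from zero to $\big(-2w_j(l/S)/S,\ b^{(j)}\big)$.
2. With $(a,b)$ fixed, let $\xi$ oscillate in $[-\epsilon/3,\epsilon/3]$ with total variation one, ending at zero.
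3. With $\xi=0$, return $(a,b)$ to zero along the same segment.

Each move is parametrized smoothly, with all derivatives vanishing at its ends. This gives a loop with $\|p(t)\|\le\epsilon$ for large $S$.

By (5.2), $y$ is constant during moves 1 and 3. During move 2, its derivative with respect to the distance traveled by $\xi$ is

$$S^{-1}w_j(l/S)\,\phi(b^{(j)T}y)+O(S^{-2}).$$

Suppose that round $l$ starts at a point $y$ within $\epsilon_1$ of $E$. The solution then stays within $O(S^{-1})$ of $y$, and hence in $\operatorname{ri}\Sigma$. It ends the round at

$$y+S^{-1}\tilde F(l/S,y)+O(S^{-2}).$$

This is an Euler step for $F$ with an error of at most $\omega/S+O(S^{-2})$. By the discrete Gronwall inequality, the distance after $l$ rounds from the trajectory of $F$ at time $l/S$ is at most $\exp(L_F)(\omega+o(1))$ as $S\to\infty$, uniformly in $l$ and over $D$. Fix $S$ so large that this is less than $\epsilon_1$. By induction, every round starts within $\epsilon_1$ of $E$, as we supposed. The solution of (5.2) from any $\bar y\in D$ thus stays in $\operatorname{ri}\Sigma$ and ends within $\epsilon/2$ of $\Phi(\bar y)$.

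If no $h_0$ existed for this loop, there would be runs with $h\to0$ that violate the conclusion. Along a subsequence, $y_0\to\bar y\in D$. Corollary 4.1 and the continuity of $\Phi$ then give a contradiction. ∎

The next result concerns the algorithm itself, at a fixed positive mesh and over infinitely many periods.

**Corollary 5.1.** *Let $m=3$. There are disjoint compact sets $D_0,D_1\subset\operatorname{ri}\Sigma$, and loops of arbitrarily small amplitude, with the following property. Fix any sufficiently fine partition and any finite number of plain steps at each of its points. Repeat the plain variant of Algorithm 2.1 on (5.1) period after period. Then for every sequence $(i_j)_{j\ge0}$ in $\{0,1\}$, there is an exact initial solution $(x_0,y_0)$ such that, for every $j$, the multiplier after $j$ periods is within $h$ of $D_{i_j}$.*

*Proof.* Choose affine coordinates $(\alpha,\beta)$ on the plane of $\Sigma$ in which the closed disc of radius $15$ about the origin lies in $\operatorname{ri}\Sigma$. Put

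$$D_0=[-2,-1]\times[-3,3],\qquad D_1=[1,2]\times[-3,3],\qquad\Phi(\alpha,\beta)=(5\alpha^2-12-\beta,\ \alpha).$$

The map $\Phi$ is a quarter turn followed by the shear $(\alpha,\beta)\mapsto(\alpha+5\beta^2-12,\beta)$. Both are generated by vector fields, and the resulting trajectories from $D_0\cup D_1$ stay in the disc. So $\Phi$ is a flow map on $D_0\cup D_1$. On this set, its second coordinate lies in $[-2,2]$. Its first coordinate is at most $-4$ where $|\alpha|=1$, and at least $5$ where $|\alpha|=2$.

Apply Theorem 5.1 with any $\epsilon$ so small that a displacement of length $\epsilon$ changes each coordinate by less than one. By Lemma 4.1, the output of each period is an admissible start for the next.

Start from $x_0=0$ and $y_0=(\alpha,0)$, with $\alpha\in[-3,3]$. Let $Y_j(\alpha)$ be the projection onto $\Sigma$ of the multiplier after $j$ periods. By Proposition 2.1, $Y_j$ is continuous. By Theorem 5.1, $\|Y_{j+1}-\Phi(Y_j)\|\le\epsilon$ wherever $Y_j\in D_0\cup D_1$.

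Call a compact interval $I$ *$j$-crossing* if $Y_j(I)$ lies in $[-3,3]^2$ and meets both vertical sides of this square. The interval $[-3,3]$ is $0$-crossing. Any $j$-crossing interval contains a compact interval $I'$ that $Y_j$ maps into $D_{i_j}$, with the endpoints going to opposite vertical sides. On $I'$, the second coordinate of $Y_{j+1}$ lies in $(-3,3)$. Its first coordinate is below $-3$ at one endpoint and above $3$ at the other. So $I'$ contains a $(j+1)$-crossing interval.

This produces nested compact intervals. Any $\alpha$ in their intersection satisfies $Y_j(\alpha)\in D_{i_j}$ for all $j$. The computed multiplier is within $h$ of $Y_j(\alpha)$ by Lemma 4.1. ∎

## 6. Removing the drift

A first thought is to increase the stabilization parameter. The next result shows that, near a strictly complementary multiplier, this cannot remove the first-order displacement while keeping quadratic contraction.

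Fix $t$ and a multiplier $\bar y$ with $\bar y_i>0$ for all $i\in\mathcal A=\mathcal A(t)$. Let $P$ be the orthogonal projector onto

$$W=\{w:\ J^{*T}w=0,\ \ w_i=0\text{ for }i\notin\mathcal A\}.$$

**Proposition 6.1.** *Let Assumption 1.1 hold. Consider a sequence $(x,y)\to(x^*(t),\bar y)$ with $y$ supported in $\mathcal A$ and, for some fixed $\theta>0$,*

$$\operatorname{dist}(y,\Lambda(t))\ge\theta\delta>0,\qquad\|PQ_t[e]\|\ge\theta\delta^2.$$

*Let $(\Delta x,\Delta y)\to0$ solve (2.1) with $\tau=0$ and with arbitrary numbers $\sigma\ge0$ in place of $\eta$. If $\delta(x^+,y^+,t)=O(\delta^2)$, then $\liminf\|y^+-\Pi_ty\|/\delta>0$.*

*Proof.* Eventually $y^+_{\mathcal A}>0$, so $s_{\mathcal A}=0$. With $u=x^+-x^*(t)=O(\delta^2)$, the expansion used for (3.2) gives

$$\sigma\,\Delta y_{\mathcal A}=\big[\tfrac12Q_t[e]-J^*u\big]_{\mathcal A}+O(\delta^3).\tag{6.1}$$

The other components of $\Delta y$ are $O(\delta^2)$, while $\|\Delta y\|\ge\theta\delta-O(\delta^2)$. The right side of (6.1) is $O(\delta^2)$, so $\sigma=O(\delta)$.

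The projector $P$ depends only on the components in $\mathcal A$, and $PJ^*=0$. Hence $\sigma P\Delta y=\frac12PQ_t[e]+O(\delta^3)$, and $\liminf\|P\Delta y\|/\delta>0$. Finally, $\Pi_ty$ can be moved slightly in any direction of $W$ without leaving $\Lambda(t)$. So $P(y-\Pi_ty)=0$, and $\|y^+-\Pi_ty\|\ge\|P\Delta y\|$. ∎

By Theorem 3.1, the corrected step has both properties: it contracts quadratically, and it returns $\Pi_ty$ up to $O(\delta^{3/2})$. Certain forms of the constraints also eliminate the drift.

**Theorem 6.1.** *Let Assumptions 1.1 and 1.2 hold, and suppose that one of the following is true:*

- *(a) the corrected variant is used;*
- *(b) $c$ is affine in $x$;*
- *(c) $c(x,t)=c(x,0)+tv$ for a fixed vector $v$.*

*Then every limit in Theorem 4.1 solves Moreau's sweeping process*

$$-\dot y(t)\in N_t(y(t)).\tag{6.2}$$

*The distance between two solutions of (6.2) is nonincreasing. In particular, a limit is constant if its initial value is a multiplier for all $t$. Corollary 4.1 holds with (6.2) in place of (4.2), and with no condition on $\underline\rho$ and $\bar\rho$.*

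*Proof.* In cases (a) and (b), $g=0$. Consider case (c). There are finitely many possible active sets, so all but countably many $t$ are accumulation points of $\{t':\mathcal A(t')=\mathcal A(t)\}$. Fix such a $t$ at which $x^*$ is differentiable.

Let $w$ be the difference of two elements of $\Lambda(t)$. Then $J^{*T}w=0$, and $w$ is supported in $\mathcal A(t)$. As $t'\to t$ with $\mathcal A(t')=\mathcal A(t)$,

$$0=w^Tc(x^*(t'),t')=(t'-t)\,w^Tv+\tfrac12(t'-t)^2\,w^TQ_t[\dot x^*(t)]+o((t'-t)^2).$$

Both coefficients must vanish. Thus $\pm g(t)\in N_t(y(t))$, and (4.2) reduces to (6.2).

Monotonicity of normal cones gives $\frac d{dt}\|y-z\|^2\le0$ for any two solutions. This implies uniqueness, and hence the claim about constant solutions. Convergence of the whole sequence follows as in the proof of Corollary 4.1. ∎

In [16, Section 3.1], the parameter is made to enter linearly by introducing it as an extra variable, in order to save function evaluations. Case (c) shows that this reformulation also changes the dual dynamics. Case (a) has the advantage that the solver needs no information about how the problem depends on $t$.

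## 7. Examples

Both examples are solved in closed form.

### 7.1. Problem 1: Drift toward a critical multiplier

Consider

$$\underset{x\in\mathbb R^2}{\text{minimize}}\quad x_2\qquad\text{subject to}\quad x_2-\tfrac12(x_1-t)^2\ge0,\quad x_2+\tfrac12(x_1-t)^2\ge0.$$

These problems are translates of one another. The solution is $(t,0)$, and $\Lambda(t)$ is the unit simplex. With $\lambda=y_1-y_2$, the Hessian is $\operatorname{diag}(\lambda,0)$, so the SSOSC holds exactly when $\lambda>0$. Proposition 2.2 applies on compact parts of that region.

There $Q_t[\dot x^*]=(-1,1)$ and $\underline\rho=\bar\rho=\lambda$. The limit of the plain variant satisfies $\dot\lambda=-1/\lambda$, so

$$\lambda(t)=\sqrt{\lambda(0)^2-2t}.$$

Corollary 4.1 gives convergence on every interval $[0,T]$ with $T<\lambda(0)^2/2$. Thus, from any initial multiplier satisfying the SSOSC, sufficiently fine runs come arbitrarily close to $(\frac12,\frac12)$ before $t=\frac12$. At that multiplier the Hessian vanishes. The limit of the corrected variant stays at $y(0)$ on all of $[0,1]$.

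The drift can also be checked directly. From an exact solution with $y>0$ and $\lambda>0$, increase $t$ by a small $h$ and solve (2.1) with $\tau=0$. This gives

$$\Delta\lambda=-\frac{h^2}{\eta+2h^2/\lambda},\qquad\eta=\sqrt{\lambda^2h^2+h^4/2},$$

and therefore $\Delta\lambda=-h/\lambda+O(h^2)$.

### 7.2. Problem 2: Two tangent circles

The following parametric form of an example of Wright [21] is used in [16, Section 7.2]:

$$\underset{x\in\mathbb R^2}{\text{minimize}}\quad x_1\qquad\text{subject to}\quad p^2-(x_1-2)^2-x_2^2\ge0,\quad(p+2)^2-(x_1-4)^2-x_2^2\ge0.$$

For smooth $p(t)>0$, the solution is $(2-p,0)$, and the multipliers form the segment $\{y\ge0:py_1+(p+2)y_2=\frac12\}$. Put $\ell^2=p^2+(p+2)^2$, and let $\zeta=((p+2)y_1-py_2)/\ell$ be the coordinate along this segment.

While $y>0$, we have $Q_t[\dot x^*]=-2\dot p^2(1,1)$ and $\underline\rho=\bar\rho=2\ell|\dot p|$. For the plain variant, (4.2) becomes

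$$\dot\zeta=-\frac{\dot p}{\ell^3}-\frac{|\dot p|}{\ell^2}.$$

The first term comes from the motion of the segment, and it integrates to zero over a period. The second is the drift, which lowers $\zeta$ by $\oint|dp|/\ell^2$ in each period. Under any nonconstant periodic $p$, however small its amplitude, the limiting multiplier loses strict complementarity after finitely many periods.

## 8. Conclusion and future work

Stabilization limits how far the multiplier moves in one solve, but the movement has a systematic first-order part that accumulates under warm starts. Under a uniform error bound, we identified this part and the differential inclusion it generates. Smaller parameter steps and more accurate solves do not remove it. On a convex problem with a constant multiplier set, it can approximate any interior flow map and can produce a horseshoe. With a second-order correction, the limit is the nonexpansive sweeping process.

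Three questions remain open. First, our analysis does not cover multiplier jumps or the arrival at a critical multiplier, where the error bound fails. Second, when $\underline\rho<\bar\rho$, we determine the direction of the drift and bounds on its size, but we do not know whether the limit is unique. Third, Theorem 6.1 concerns a fixed horizon with $h\to0$. The behavior of the corrected variant at a fixed mesh over an unbounded horizon would be of interest for model predictive control.
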